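# An iterative method for pseudo-contractive mappings and variational inequalities with the optimal deterministic rate of strong convergence under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add one memory vector to the viscosity scheme of Chamnarnpan and Kumam for finding a fixed point of a continuous pseudo-contractive mapping which also solves a continuous monotone variational inequality in a Hilbert space. If such a point exists and the operator selecting the limit is strongly monotone, the new scheme converges strongly to the same limit. Under an error bound with a concave modulus $\varphi$, the distance to the limit after $n$ steps is $O(\omega(n))$, where $\omega(t)^2=\varphi(\omega(t)/t)$. The scheme does not use $\varphi$. It evaluates two resolvents per step, with linearly growing parameters. For a Hölder error bound of exponent $\nu\in(0,1]$ the rate is $n^{-\nu/(2-\nu)}$, the square of the rate known for Halpern-type projection methods. In infinite dimensions, and after a normalization of $\varphi$, no deterministic method with $n$ evaluations of the mappings or their resolvents has a better worst-case order. The original scheme, with any convex weights and any resolvent parameters, cannot improve on the worst-case order $\omega(\sqrt n)$.

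**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 65K15.

**Keywords:** monotone mapping, pseudo-contractive mapping, variational inequality, error bound, rate of strong convergence

## 1. Introduction

Variational inequalities and fixed point equations often have many solutions. Viscosity methods select one of them and approximate it in norm. This article determines how fast this can be done, under an error bound, when a variational inequality and a fixed point equation must hold together.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. We write $VI(C,A)$ for the set of $u\in C$ with $\langle v-u,Au\rangle\ge0$ for all $v\in C$. A mapping $T:C\to C$ is *pseudo-contractive* if $I-T$ is monotone, and $F(T)$ denotes its fixed point set.

For a nonexpansive mapping $T$, Halpern [1] introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Moudafi [2] replaced the anchor $u$ by a contraction $f$, and Marino and Xu [3] added a strongly positive operator $B$. Chamnarnpan and Kumam [4] treated a continuous monotone $A$ and a continuous pseudo-contractive $T$ through the resolvents $F_r$ and $T_r$ of Zegeye [5]. Their scheme is

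$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]T_{r_n}F_{r_n}x_n. \tag{1.1}$$

Their Theorem 3.1 asserts strong convergence to the point $z\in\mathfrak F:=F(T)\cap VI(C,A)$ which satisfies

$$\langle(B-\gamma f)z,x-z\rangle\ge0,\quad\forall x\in\mathfrak F. \tag{1.2}$$

It assumes, among other things, that $\{\delta_n\}$ and $\{r_n\}$ have bounded variation, and it gives no rate.

The control conditions for schemes of this type have been weakened considerably [6–8]. Rates have been obtained for fixed point residuals [9,10], and for residuals and objective gaps in hierarchical problems [11]. A rate for $\|x_n-z\|$ requires information on the regularity of the problem. This is usually given by an *error bound*

$$\operatorname{dist}(x,\mathfrak F)\le\varphi(\mathcal R(x)),\qquad \mathcal R(x):=\max\{\|x-F_1x\|,\|x-T_1x\|\}, \tag{1.3}$$

on a bounded set. The Hölder case is $\varphi(\eta)=c\eta^\nu$ with $0<\nu\le1$. For Halpern iterations which project onto an intersection of convex sets in Euclidean space, Barros, Guigues, Behling and Santos [12] recently proved in this case that $\|x_n-z\|=O(\alpha_n^{\nu/(4-2\nu)})$. With their best admissible weights this reads

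$$\|x_n-z\|=O\big(n^{-\nu/(4-2\nu)}\big). \tag{1.4}$$

Faster methods are known under more structure. If the constraint sets are accessed by projections and Lagrange multipliers exist, accelerated dual and splitting methods give $O(1/n)$ [13–15]. For convex minimization at both levels, the accelerated penalty method of Chen, Shi, Jiang and Wang [16], tuned to a known Hölder bound, leads to the exponent $\nu/(2-\nu)$ up to a logarithmic factor. These results do not cover (1.2), where there is no objective function and the projections onto $F(T)$ and $VI(C,A)$ are not available.

We study the following extension of (1.1), started from $x_1\in H$ and $d_1=0$:

$$\begin{cases}
y_n=F_{r_n}(x_n-d_n),\qquad u_n=T_{r_n}(y_n+d_n),\\
d_{n+1}=\theta_n(d_n+y_n-u_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]u_n.
\end{cases} \tag{1.5}$$

For $\theta_n\equiv0$ this is (1.1). Assume that $\mathfrak F\ne\emptyset$ and that $B$ and $f$ satisfy the usual condition $\gamma\beta<\bar\beta$ of Section 2. For a concave $\varphi$, define $\omega(t)$ by $\omega(t)^2=\varphi(\omega(t)/t)$. We prove the following.

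1. One choice of parameters, independent of $\varphi$ and with $r_n$ of order $n$, gives $\|x_n-z\|=O(\omega(n))$ under (1.3). In the Hölder case this doubles the exponent in (1.4). The estimate needs only a weaker form of (1.3), which every problem satisfies for some $\varphi$ (Theorem 3.1).
2. The scheme converges strongly under conditions which include those of [4] (Theorem 3.2).
3. On a normalized class of problems satisfying (1.3) in infinite dimensions, $\omega(n)$ is the optimal worst-case order among deterministic methods. The best order for (1.1) with convex weights is $\omega(\sqrt n)$ (Theorems 4.2 and 4.3).

Several ingredients are borrowed. The first two lines of (1.5) are a damped Douglas–Rachford step [17], and a Tikhonov version of that method appears in [18]. The damping matters here, because a zero of a sum of two operators need not be a common zero. Primal steps of order $1/n$ are used in [13,15]. Comparison with a regularization path is classical [19]. The weaker form of (1.3) is modelled on variational source conditions [20], whose general existence was observed by Flemming [21]. The lower bound for all methods uses the resisting oracle technique [22,23]. The main new steps are the telescoping estimate (3.6) and the sets constructed in Section 4.

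## 2. Preliminaries

The following assumptions are in force throughout.

**(H)** $A:C\to H$ is continuous and monotone, $T:C\to C$ is continuous and pseudo-contractive, and $\mathfrak F\ne\emptyset$. The mapping $f:H\to H$ is a contraction with constant $\beta\in[0,1)$. The operator $B$ is bounded, linear and self-adjoint, with $\langle Bx,x\rangle\ge\bar\beta\|x\|^2$. Finally, $\gamma>0$ and $\gamma\beta<\bar\beta$.

The last inequality is not listed in Theorem 3.1 of [4], but is used in its proof. Put

$$\kappa=\bar\beta-\gamma\beta,\qquad K=\|B\|/\kappa\ge1,\qquad G=(B-\gamma f)/\kappa.$$

Then

$$\langle Gx-Gy,x-y\rangle\ge\|x-y\|^2,\qquad\|Gx-Gy\|\le(2K-1)\|x-y\|. \tag{2.1}$$

Let $N_C$ be the normal cone of $C$. The operators $M_1=A+N_C$ and $M_2=I-T+N_C$ are maximal monotone [24, Theorem 3]. The mappings used in [4,5] are their resolvents:

$$F_r=(I+rM_1)^{-1},\qquad T_r=(I+rM_2)^{-1}.$$

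Clearly $M_1^{-1}0=VI(C,A)$. Also $M_2^{-1}0=F(T)$, as one sees by testing $Tx-x\in N_Cx$ at the point $Tx\in C$. Sections 2 and 3 use only that $M_1,M_2$ are maximal monotone and that $\mathfrak F=M_1^{-1}0\cap M_2^{-1}0$ is nonempty. Their results therefore hold for every such pair.

**Lemma 2.1.** [25] *Let $M$ be maximal monotone, $r>0$ and $J_r=(I+rM)^{-1}$. Then:*

(1) *$J_r$ and $I-J_r$ are firmly nonexpansive on $H$, and $F(J_r)=M^{-1}0$ is closed and convex;*

(2) *$a\in My$ if and only if $y=J_r(y+ra)$, and in that case $\|y-J_1y\|\le\|a\|$;*

(3) *if $x_k\rightharpoonup x$ and $x_k-J_1x_k\to0$, then $0\in Mx$;*

(4) *if $S:H\to H$ is continuous and strongly monotone, then $M+S$ has exactly one zero.*

Thus $\mathcal R$ is $1$-Lipschitz and vanishes exactly on $\mathfrak F$. By (4), applied to $N_{\mathfrak F}+G$, problem (1.2) has a unique solution $z$. We write $\rho=\|Gz\|$.

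**Lemma 2.2.** (cf. [3]) *If $\alpha\ge0$ and $\alpha\|B\|\le1-\delta$, then $\|(1-\delta)I-\alpha B\|\le1-\delta-\alpha\bar\beta$.*

We give $H\times H$ its Hilbert norm. For $(x,d)\in H\times H$ put

$$y=F_r(x-d),\qquad u=T_r(y+d),\qquad e=d+y-u,\qquad W_r(x,d)=(u,e).$$

Note that $(x-d-y)/r\in M_1y$ and $e/r\in M_2u$. For the input $(z,0)$ we have $y=u=z$ and $e=0$.

**Lemma 2.3.** *For two inputs of $W_r$, let a hat denote the difference of corresponding quantities. Then*

$$\|\hat u\|^2+\|\hat e\|^2\le\|\hat x\|^2+\|\hat d\|^2-\|\hat x-\hat y\|^2. \tag{2.2}$$

*Proof.* Monotonicity gives $\langle\hat u,\hat e\rangle\ge0$ and $\langle\hat y,\hat d\rangle\le\langle\hat y,\hat x-\hat y\rangle$. Hence

$$\|\hat u\|^2+\|\hat e\|^2\le\|\hat u+\hat e\|^2=\|\hat y+\hat d\|^2\le\|\hat y\|^2+2\langle\hat y,\hat x-\hat y\rangle+\|\hat d\|^2,$$

which is (2.2). □

A *gauge* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.

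**Lemma 2.4.** *Let $\varphi$ be a gauge. For each $t>0$ there is a unique $\omega(t)>0$ with*

$$\omega(t)^2=\varphi(\omega(t)/t). \tag{2.3}$$

*We call $\omega$ the rate function of $\varphi$. It has the following properties:*

(1) *$\omega(t)$ is nonincreasing and tends to $0$ as $t\to\infty$, and $t\omega(t)$ is nondecreasing;*

(2) *if $\lambda\ge1$, $\tau\ge0$ and $\tau^2\le\lambda\varphi(\tau/t)$, then $\tau\le\lambda\omega(t)$;*

(3) *$\varphi(\eta)\ge\min\{t\omega(t)\eta,\ \omega(t)^2\}$ for all $\eta\ge0$.*

*Proof.* By concavity, $\varphi(\eta)/\eta$ is nonincreasing. So $\tau\mapsto\varphi(\tau/t)/\tau^2$ decreases strictly and continuously from $\infty$ to $0$, which gives (2.3). This quotient is nonincreasing in $t$, and hence so is $\omega$. For $t\ge1$ we get $\omega(t)^2\le\varphi(\omega(1)/t)\to0$.

The number $\eta_t=\omega(t)/t$ decreases with $t$, and $t\omega(t)=\varphi(\eta_t)/\eta_t$. This completes (1). It also gives (3), on distinguishing $\eta\le\eta_t$ from $\eta\ge\eta_t$. In (2), concavity yields $(\tau/\lambda)^2\le\varphi(\tau/(\lambda t))$, so $\tau/\lambda\le\omega(t)$. □

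By (2), multiplying $\varphi$ by $\lambda\ge1$ multiplies $\omega$ by at most $\lambda$. For $\varphi(\eta)=c\eta^\nu$ we have

$$\omega(t)=c^{1/(2-\nu)}\,t^{-\nu/(2-\nu)}. \tag{2.4}$$

**Lemma 2.5.** (1) *If $\{x_k\}$ is bounded and $\mathcal R(x_k)\to0$, then $\limsup_k\langle Gz,z-x_k\rangle\le0$.*

(2) *There is always a gauge $\varphi$ such that*

$$\langle Gz,z-x\rangle\le\varphi(\mathcal R(x))\quad\text{whenever }\|x-z\|\le\rho. \tag{2.5}$$

(3) *If (1.3) holds on this ball for a gauge $\varphi$, then (2.5) holds for $\max\{1,\rho\}\varphi$.*

*Proof.* By Lemma 2.1(3), all weak cluster points in (1) lie in $\mathfrak F$. So (1) follows from (1.2).

Let $\varepsilon>0$. On the ball, $\langle Gz,z-x\rangle$ is at most $\rho^2$, and by (1) it is at most $\varepsilon$ when $\mathcal R(x)$ is small enough. Hence it is at most $\varepsilon+L_\varepsilon\mathcal R(x)$ for some $L_\varepsilon\ge0$. The gauge $\varphi(\eta)=\eta+\inf_{\varepsilon>0}(\varepsilon+L_\varepsilon\eta)$ proves (2).

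Finally, (1.2) gives $\langle Gz,z-x\rangle\le\langle Gz,P_{\mathfrak F}x-x\rangle\le\rho\operatorname{dist}(x,\mathfrak F)$, where $P$ denotes the metric projection. This proves (3). □

## 3. Strong convergence theorems

We begin with the main result.

**Theorem 3.1.** *Assume (H). Fix $s\in[0,1]$, put $\mu_n=K+n/2$, and let $\{x_n\}$ be generated by (1.5) with*

$$\alpha_n=\frac1{\kappa\mu_n},\qquad\delta_n=0,\qquad r_n=\mu_n^s,\qquad\theta_n=(1-\bar\beta\alpha_n)\Big(1-\frac1{r_n}\Big). \tag{3.1}$$

*Then $\{x_n\}$ converges strongly to the solution $z$ of (1.2). Moreover, let $\varphi$ be any gauge satisfying (2.5), let $\omega$ be its rate function, and put $t_n=\mu_n^{(1+s)/2}$. Then for all $n\ge1$,*

$$\|x_n-z\|\le\frac{\mu_1}{\mu_n}\|x_1-z\|+106K\Big(\omega(t_n)+\frac{K\rho}{t_n}\Big). \tag{3.2}$$

*In particular, $\|x_n-z\|=O(\omega(n^{(1+s)/2}))$, which is $O(\omega(n))$ for $s=1$.*

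**Remark.** For $s=0$ we have $r_n=1$ and $\theta_n=0$. The theorem then gives the rate $O(\omega(\sqrt n))$ for the original scheme (1.1).

*Proof.* We use repeatedly that

$$t_n^2=\mu_nr_n,\qquad1\le r_n\le t_n\le\mu_n,\qquad\gamma\beta\alpha_n\le\bar\beta\alpha_n\le\|B\|\alpha_n=K/\mu_n<1.$$

Put

$$w_n=2\omega(t_n)+2K\rho/t_n>0.$$

By Lemma 2.4, $\{w_n\}$ is nonincreasing, while $\{t_nw_n\}$ and hence $\{\mu_nw_n\}$ are nondecreasing. The proof has four steps.

**Step 1.** We construct a regularization path and bound its distance to $z$.

By Lemma 2.1(4), the operator $M_1+(I-T_1)+t_n^{-2}G$ has a unique zero $p_n$. Put

$$b_n=p_n-T_1p_n,\qquad a_n=-b_n-t_n^{-2}Gp_n,\qquad\psi_n=\langle Gz,z-p_n\rangle.$$

Then $a_n\in M_1p_n$ and $b_n\in M_2(p_n-b_n)$. Since $M_1$ is monotone and $I-T_1$ is firmly nonexpansive,

$$t_n^2\|b_n\|^2\le t_n^2\langle a_n+b_n,p_n-z\rangle=\langle Gp_n,z-p_n\rangle\le\psi_n-\|p_n-z\|^2.$$

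In particular $\|p_n-z\|^2\le\psi_n\le\rho\|p_n-z\|$. Hence $\|p_n-z\|\le\rho$, and $\|Gp_n\|\le2K\rho$ by (2.1). Lemma 2.1(2) now gives

$$\mathcal R(p_n)\le\max\{\|a_n\|,\|b_n\|\}\le\frac{\sqrt{\psi_n}}{t_n}+\frac{2K\rho}{t_n^2}.$$

If $\sqrt{\psi_n}>2K\rho/t_n$, then (2.5) yields $\psi_n\le\varphi(2\sqrt{\psi_n}/t_n)\le2\varphi(\sqrt{\psi_n}/t_n)$, and so $\sqrt{\psi_n}\le2\omega(t_n)$ by Lemma 2.4(2). In either case,

$$\|p_n-z\|^2+t_n^2\|b_n\|^2\le\psi_n\le w_n^2. \tag{3.3}$$

Consequently,

$$\|p_n-z\|\le w_n,\qquad r_n\|b_n\|\le w_n,\qquad\|Gp_n\|/\mu_n\le w_n. \tag{3.4}$$

**Step 2.** We show that the increments of the path are $O(w_n/\mu_n)$ up to a telescoping term.

Put

$$h_n=\frac{t_{n+1}^2}{t_n^2}-1,\qquad\Delta_n=\big(\|p_{n+1}-p_n\|^2+t_{n+1}^2\|b_{n+1}-b_n\|^2\big)^{1/2}.$$

Then $0<h_n\le(1+\frac1{2\mu_n})^2-1\le\frac4{3\mu_n}$. As in Step 1,

$$\begin{aligned}
t_{n+1}^2\|b_{n+1}-b_n\|^2&\le t_{n+1}^2\langle a_{n+1}+b_{n+1}-a_n-b_n,\ p_{n+1}-p_n\rangle\\
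&=\langle(1+h_n)Gp_n-Gp_{n+1},\ p_{n+1}-p_n\rangle\\
&\le h_n\langle Gp_n,p_{n+1}-p_n\rangle-\|p_{n+1}-p_n\|^2.
\end{aligned}$$

We have $\langle Gz,p_{n+1}-p_n\rangle=\psi_n-\psi_{n+1}$ and $\|Gp_n-Gz\|\le2Kw_n$. Therefore

$$\Delta_n^2\le h_n(\psi_n-\psi_{n+1})+2Kh_nw_n\Delta_n,$$

and Young's inequality gives $\Delta_n^2\le2h_n(\psi_n-\psi_{n+1})+4K^2h_n^2w_n^2$. It follows that

$$\Delta_n\le\frac{\Delta_n^2}{2Kh_nw_n}+\frac{Kh_nw_n}2\le\frac{\psi_n-\psi_{n+1}}{Kw_n}+\frac52Kh_nw_n. \tag{3.5}$$

Let $\pi_n=\psi_n/(Kw_n)$. By (3.3), $0\le\pi_n\le w_n$. Using $\psi_{n+1}\le w_{n+1}^2$ and $t_nw_n\le t_{n+1}w_{n+1}$, we find

$$\pi_{n+1}-\frac{\psi_{n+1}}{Kw_n}=\frac{\psi_{n+1}(w_n-w_{n+1})}{Kw_nw_{n+1}}\le w_n-w_{n+1}\le\Big(\frac{t_{n+1}}{t_n}-1\Big)w_{n+1}\le\frac{h_nw_n}2.$$

Together with (3.5), this gives

$$\Delta_n\le\pi_n-\pi_{n+1}+3Kh_nw_n\le\pi_n-\pi_{n+1}+\frac{4Kw_n}{\mu_n}. \tag{3.6}$$

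**Step 3.** We turn the path into approximate fixed points of the iteration.

The scheme reads $(x_{n+1},d_{n+1})=\Phi_n(x_n,d_n)$, where

$$\Phi_n(x,d)=\big(\alpha_n\gamma f(x),0\big)+\big((I-\alpha_nB)u,\ \theta_ne\big),\qquad(u,e)=W_{r_n}(x,d).$$

Since $0\le\theta_n\le1-\bar\beta\alpha_n$, Lemmas 2.2 and 2.3 show that $\Phi_n$ is Lipschitz with constant $\gamma\beta\alpha_n+1-\bar\beta\alpha_n=1-1/\mu_n$. Define

$$Q_n=(\bar x_n,\bar d_n)=\big(p_n-b_n-Gp_n/\mu_n,\ (r_n-1)b_n\big).$$

As $Gp_n/\mu_n=-r_n(a_n+b_n)$, we have

$$\bar x_n-\bar d_n=p_n+r_na_n,\qquad p_n+\bar d_n=(p_n-b_n)+r_nb_n.$$

Thus $W_{r_n}Q_n=(p_n-b_n,\ r_nb_n)$ by Lemma 2.1(2), and

$$\Phi_nQ_n-Q_n=\big(\alpha_n[\gamma f(\bar x_n)-\gamma f(p_n)+Bb_n],\ -\bar\beta\alpha_n(r_n-1)b_n\big).$$

By (3.4), $\|\bar x_n-p_n\|\le2w_n$, and

$$\|\Phi_nQ_n-Q_n\|\le\frac{4Kw_n}{\mu_n},\qquad\|Q_n-(z,0)\|\le3w_n. \tag{3.7}$$

Also $r_{n+1}-r_n\le r_n/(2\mu_n)$ and $K\le\mu_{n+1}$. Hence (2.1) and (3.4) give

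$$\begin{aligned}
\|Q_{n+1}-Q_n\|&\le\Big(1+\frac{2K}{\mu_{n+1}}\Big)\|p_{n+1}-p_n\|+r_{n+1}\|b_{n+1}-b_n\|\\
&\qquad+(r_{n+1}-r_n)\|b_n\|+\frac{\|Gp_n\|}{2\mu_n\mu_{n+1}}\\
&\le4\Delta_n+\frac{w_n}{\mu_n}.
\end{aligned} \tag{3.8}$$

**Step 4.** We prove (3.2).

Let $V_n=\|(x_n,d_n)-Q_n\|+4\pi_n$. By (3.6)–(3.8),

$$\begin{aligned}
V_{n+1}&\le\Big(1-\frac1{\mu_n}\Big)\|(x_n,d_n)-Q_n\|+4\pi_n+\frac{(20K+1)w_n}{\mu_n}\\
&\le\Big(1-\frac1{\mu_n}\Big)V_n+\frac{25Kw_n}{\mu_n}.
\end{aligned}$$

Put $U_n=\mu_1\|x_1-z\|/\mu_n+50Kw_n$. Then $\{\mu_nU_n\}$ is nondecreasing, and $V_1\le\|x_1-z\|+7w_1\le U_1$. If $V_n\le U_n$, then

$$V_{n+1}\le\Big(1-\frac1{2\mu_n}\Big)U_n\le\frac{\mu_n}{\mu_{n+1}}U_n\le U_{n+1}.$$

So $V_n\le U_n$ for all $n$. By (3.7), $\|x_n-z\|\le U_n+3w_n$, which implies (3.2).

A gauge satisfying (2.5) exists by Lemma 2.5, so $x_n\to z$. Finally, $t_n\ge\frac12n^{(1+s)/2}$, and Lemma 2.4(1) gives

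$$\frac1{\mu_n}\le\frac1{t_n}\le\frac{\omega(t_n)}{\omega(1)},\qquad\omega(t_n)\le2\omega\big(n^{(1+s)/2}\big).$$

This proves the last assertion. □

Strong convergence alone holds for a much wider range of parameters. The proof adapts a subsequence argument of the kind introduced by Maingé [26].

**Theorem 3.2.** *Assume (H). Let $\{x_n\}$ be generated by (1.5), where $\alpha_n,\delta_n,\theta_n\ge0$ and $r_n>0$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $\delta_n\to0$;

(C3) $\liminf_nr_n>0$;

(C4) $\theta_n<1-\delta_n-\bar\beta\alpha_n$ *for large $n$, and*

$$\frac{\alpha_n}{1-\delta_n-\theta_n}\left[\frac1{r_n^2}+\Big(1-\frac{\theta_{n-1}r_{n-1}}{r_n}\Big)^2\right]\to0.$$

*Then $\{x_n\}$ converges strongly to $z$.*

**Remark.** If $\theta_n\equiv0$, then (C4) follows from (C1)–(C3). The parameters (3.1) also satisfy (C1)–(C4).

*Proof.* We consider only indices so large that $\alpha_n\|B\|\le1-\delta_n$ and $\theta_n<c_n:=1-\delta_n-\bar\beta\alpha_n$. Put $e_n=d_n+y_n-u_n$ and

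$$E_n=\|x_n-z\|^2+\|d_n\|^2,\qquad D_n=c_n\|x_n-y_n\|^2+(c_n-\theta_n)\|e_n\|^2.$$

**Step 1.** We derive an energy inequality.

We have $(x_{n+1}-z,d_{n+1})=Y_n-(\kappa\alpha_nGz,0)$, where

$$Y_n=\big(\alpha_n\gamma(f(x_n)-f(z))+\delta_n(x_n-z),\ 0\big)+\big([(1-\delta_n)I-\alpha_nB](u_n-z),\ \theta_ne_n\big).$$

Lemmas 2.2 and 2.3, together with $\theta_n^2\le c_n\theta_n$, give

$$\|Y_n\|\le(\gamma\beta\alpha_n+\delta_n)\sqrt{E_n}+c_n\sqrt{E_n-D_n/c_n}.$$

The two coefficients have sum $1-\kappa\alpha_n$. Hence $\sqrt{E_{n+1}}\le(1-\kappa\alpha_n)\sqrt{E_n}+\kappa\alpha_n\rho$. So $\{E_n\}$ is bounded, and by (2.2) so are $\{y_n\}$, $\{u_n\}$ and $\{e_n\}$. In particular, $x_{n+1}-u_n\to0$.

The Cauchy–Schwarz inequality gives $\|Y_n\|^2\le(1-\kappa\alpha_n)E_n-D_n$. Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we obtain

$$E_{n+1}\le(1-\kappa\alpha_n)E_n-D_n+2\kappa\alpha_n\langle Gz,z-x_{n+1}\rangle. \tag{3.9}$$

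**Step 2.** We show that, for every $\varepsilon>0$ and all large $n$,

$$2\kappa\alpha_n\langle Gz,z-x_{n+1}\rangle-D_n\le\varepsilon\kappa\alpha_n. \tag{3.10}$$

Suppose that this fails on an infinite set of indices, and take all limits along that set. There $\alpha_n>0$, $D_n=O(\alpha_n)$ and $\langle Gz,z-x_{n+1}\rangle>\varepsilon/2$. Hence $x_n-y_n\to0$ and $(1-\delta_n-\theta_n)\|e_n\|^2=O(\alpha_n)$. With $\vartheta_n=\theta_{n-1}r_{n-1}/r_n$, condition (C4) gives $e_n/r_n\to0$ and $(1-\vartheta_n)e_n\to0$.

Since $e_k/r_k\in M_2u_k$ and $d_n=\theta_{n-1}e_{n-1}$, monotonicity yields $\langle u_n-u_{n-1},\vartheta_ne_n-d_n\rangle\ge0$. Substituting $d_n=e_n+u_n-y_n$, we get

$$\|u_n-u_{n-1}\|\le|1-\vartheta_n|\,\|e_n\|+\|y_n-u_{n-1}\|\to0.$$

So the mutual distances of $x_n,y_n,u_n,x_{n+1}$ tend to zero. The vectors $e_n/r_n\in M_2u_n$ and $(x_n-u_n-e_n)/r_n\in M_1y_n$ also tend to zero. By Lemma 2.1, $\mathcal R(x_{n+1})\to0$. This contradicts Lemma 2.5(1).

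**Step 3.** By (3.9) and (3.10), $E_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(E_n-\varepsilon)$ for large $n$. Then (C1) gives $\limsup_nE_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to z$. □

Theorem 3.1, Lemma 2.5(3) and (2.4) give the following corollary.

**Corollary 3.3.** *Assume (H), and let (1.3) hold for $\|x-z\|\le\rho$ with a gauge $\varphi$. Then (1.5), with the parameters (3.1) and $s=1$, satisfies $\|x_n-z\|=O(\omega(n))$. If $\varphi(\eta)=c\eta^\nu$ with $0<\nu\le1$, then*

$$\|x_n-z\|=O\big(n^{-\nu/(2-\nu)}\big).$$

The usual product space construction extends this to finitely many fixed point problems and variational inequalities.

**Corollary 3.4.** *Let $B,f,\gamma$ be as in (H). Let $M^1,\dots,M^m$ be maximal monotone operators with resolvents $J^i_r$ and a nonempty set $\mathfrak F$ of common zeros, and let $z$ solve (1.2). Suppose that, for a gauge $\varphi$,*

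$$\operatorname{dist}(x,\mathfrak F)\le\varphi\big(\max_i\|x-J^i_1x\|\big)\quad\text{whenever }\|x-z\|\le\rho.$$

*With the parameters (3.1), $s=1$ and $d_1^i=0$, define*

$$\begin{cases}
y_n^i=J^i_{r_n}(x_n-d_n^i),\qquad u_n=\frac1m\sum_iy_n^i,\\
d_{n+1}^i=\theta_n(d_n^i+y_n^i-u_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)u_n.
\end{cases} \tag{3.11}$$

*Then $\|x_n-z\|=O(\omega(n))$.*

*Proof.* Give $H^m$ the inner product $\frac1m\sum_i\langle x^i,y^i\rangle$. Let $M_1$ be the product of the $M^i$, let $M_2$ be the normal cone of the diagonal, and let $B$ and $f$ act coordinatewise. Start (1.5) on the diagonal. By induction, its main iterates stay there and $\sum_id_n^i=0$, so it reduces to (3.11).

Let $\mathbf z=(z,\dots,z)$, and let $\mathbf x\in H^m$ have mean $\bar x$ and satisfy $\|\mathbf x-\mathbf z\|\le\rho$. Then $\|\bar x-z\|\le\rho$ and

$$\|\bar x-J_1^i\bar x\|\le\|\bar x-x^i\|+\|x^i-J_1^ix^i\|\le2\sqrt m\,\mathcal R(\mathbf x).$$

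Hence

$$\langle G\mathbf z,\mathbf z-\mathbf x\rangle=\langle Gz,z-\bar x\rangle\le\rho\operatorname{dist}(\bar x,\mathfrak F)\le2\sqrt m\,\rho\,\varphi(\mathcal R(\mathbf x)).$$

Now apply Theorem 3.1 and Lemma 2.4(2). □

For normal cones the resolvents are projections, and $r_n$ disappears from them. Taking $B=I$, $\gamma=1$ and $f\equiv x_1$, we obtain a result for the problem of [12].

**Corollary 3.5.** *Let $C_1,\dots,C_m\subset H$ be closed convex sets with nonempty intersection $S$, and let $0<\nu\le1$. Suppose that on each bounded set $\operatorname{dist}(x,S)\le c\max_i\operatorname{dist}(x,C_i)^\nu$ for some $c$. Let $x_1\in H$, $d_1^i=0$, and*

$$y_n^i=P_{C_i}(x_n-d_n^i),\qquad u_n=\frac1m\sum_iy_n^i,$$

$$d_{n+1}^i=\Big(\frac n{n+2}\Big)^2(d_n^i+y_n^i-u_n),\qquad x_{n+1}=\frac{2x_1+nu_n}{n+2}.$$

*Then $\|x_n-P_Sx_1\|=O(n^{-\nu/(2-\nu)})$.*

## 4. Optimality theorems

In this section $H$ is infinite-dimensional, $v_0\in H$ is a unit vector, and

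$$C=H,\qquad B=I,\qquad\gamma=1,\qquad f\equiv v_0,\qquad x_1=v_0.$$

We take $\beta=0$ and $\bar\beta=1$. Thus $K=1$, $z=P_{\mathfrak F}v_0$ and $\rho=\|v_0-z\|$.

Let $\varphi$ be a gauge with $\varphi(1)\ge12$. Any gauge can be normalized in this way by a constant factor, which does not change the order of $\omega$. Denote by $\mathcal P(\varphi)$ the class of pairs $(A,T)$ satisfying (H) for which $\|v_0-z\|\le1$ and (1.3) holds whenever $\|x-z\|\le1$.

An *$N$-evaluation method* is a deterministic procedure which asks for at most $N$ values of the form $Aq$, $Tq$, $F_rq$ or $T_rq$ and then returns a point $\hat x\in H$. The mappings asked for, the points $q\in H$, the parameters $r>0$ and the output may depend arbitrarily on $\varphi$, $N$ and the earlier answers.

Both lower bounds use the following construction.

**Lemma 4.1.** *Let $\Omega\subset H$ be closed and convex, with $0\in\Omega$ and $\Omega-\lambda v_0\subset\Omega$ for all $\lambda\ge0$. Let $\ell_1,\ell_2$ be continuous linear functionals vanishing at $v_0$. Suppose that, for some $t>0$,*

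$$\|\ell_i\|\le t\omega(t)/8,\qquad|\ell_1-\ell_2|\le\omega(t)^2/2\ \text{ on }\Omega.$$

*Put $C_i=\{x\in\Omega:\langle x,v_0\rangle\le\ell_i(x)\}$, $A=I-P_{C_1}$ and $T=P_{C_2}$. Then $(A,T)\in\mathcal P(\varphi)$, $\mathfrak F=C_1\cap C_2$, and*

$$F_r=\frac{I+rP_{C_1}}{1+r},\qquad T_r=\frac{I+rP_{C_2}}{1+r}. \tag{4.1}$$

*Proof.* Projections are nonexpansive, so $A$ and $I-T$ are continuous and monotone. Clearly $\mathfrak F=C_1\cap C_2$. This set contains $0$, so $\|v_0-z\|\le1$. Formula (4.1) holds because $P_{C_i}$ is constant on the segment from $x$ to $P_{C_i}x$.

Let $\|x-z\|\le1$, $\eta=\mathcal R(x)\le1$ and $y_i=P_{C_i}x$. By (4.1), $\|x-y_i\|\le2\eta$. Put

$$\lambda=\max\{0,\ \langle y_1,v_0\rangle-\ell_2(y_1)\}.$$

Then $y_1-\lambda v_0\in\mathfrak F$. Since $y_1\in C_1$, we have $\lambda\le\omega(t)^2/2$. Since $y_2\in C_2$, we also have

$$\lambda\le(1+\|\ell_2\|)\|y_1-y_2\|\le4\eta+t\omega(t)\eta/2.$$

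Concavity gives $\varphi(\eta)\ge12\eta$. By Lemma 2.4(3),

$$\operatorname{dist}(x,\mathfrak F)\le2\eta+\lambda\le6\eta+\tfrac12\min\{t\omega(t)\eta,\omega(t)^2\}\le\varphi(\eta).\qquad\square$$

**Theorem 4.2.** *In the setting of this section, let $N\ge1$ satisfy $\omega(N)\le1$. Then*

$$\frac{\omega(N)}{200}\le\inf\ \sup_{(A,T)\in\mathcal P(\varphi)}\|\hat x-z\|\le854\,\omega(N),$$

*where the infimum is over all $N$-evaluation methods. The upper bound is achieved, for all $\varphi$ and $N$ at once, by (1.5) with the parameters (3.1) and $s=1$.*

*Proof.* **Step 1.** We prove the upper bound.

For $n=\lfloor N/2\rfloor+1$, computing $x_n$ takes at most $N$ evaluations, and $t_n=\mu_n\ge N/4$. By Lemma 2.4, $\omega(t_n)\le4\omega(N)$ and $N\omega(N)\ge\omega(1)\ge1$. Hence Lemma 2.5(3) and (3.2) give

$$\|x_n-z\|\le\frac6N+106\Big(4\omega(N)+\frac4N\Big)\le854\,\omega(N).$$

**Step 2.** We define a family of problems and compute their solutions.

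Put $\tau=\omega(N)/64$, $m=4N$ and $h=\tau/\sqrt m$. For an orthonormal system $v_0,v_1,\dots,v_m$, write $\xi_j=\langle x,v_j\rangle$ and set

$$\Omega=\{x:h\ge\xi_1\ge\xi_2\ge\dots\ge\xi_m\ge0\},$$

$$\ell_i(x)=\frac{\tau^2}h\Big(\xi_1-2\sum_{\substack{1\le j<m\\ j\equiv i\ (\mathrm{mod}\ 2)}}(\xi_j-\xi_{j+1})\Big),\qquad i=1,2.$$

Each $\xi_j$ has a coefficient of modulus at most $2\tau^2/h$ in $\ell_i$. So $\|\ell_i\|\le2m\tau=N\omega(N)/8$. On $\Omega$ the differences $\xi_j-\xi_{j+1}$ are nonnegative with sum at most $h$, so $|\ell_1-\ell_2|\le2\tau^2$ there. Thus Lemma 4.1 applies with $t=N$.

We have $(\ell_1+\ell_2)/2=\tau^2\xi_m/h$. For $x\in\mathfrak F$ and $\zeta=\xi_m/h\in[0,1]$, it follows that $\xi_0\le\tau^2\zeta$, and so

$$\|v_0-x\|^2\ge(1-\tau^2\zeta)^2+\tau^2\zeta^2.$$

Equality holds at the point $\zeta(\tau^2v_0+h\sum_{j\ge1}v_j)$, which belongs to $\mathfrak F$. Minimizing over $\zeta$, we obtain

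$$z=\frac1{1+\tau^2}\Big(\tau^2v_0+h\sum_{j=1}^mv_j\Big). \tag{4.2}$$

**Step 3.** We show that a projection reveals at most one new coordinate. More precisely, let $1\le k\le N$, and let the coordinates $\xi_j$ of $q$ vanish for $j>k$. We claim that those of $y=P_{C_i}q$ vanish for $j>k+1$.

Choose $l\in\{k,k+1\}$ with $l\not\equiv i\pmod2$. Let $y'$ be obtained from $y$ by setting $\xi_j=0$ for all $j>l$. Then $y'\in\Omega$, and $\xi_0,\xi_1$ are unchanged. Each difference $\xi_j-\xi_{j+1}$ occurring in $\ell_i$ is either unchanged or replaced by $0$. Hence $\ell_i(y')\ge\ell_i(y)$ and $y'\in C_i$. Since $\|q-y'\|\le\|q-y\|$, uniqueness of the projection gives $y'=y$.

The sets $C_i$ constrain only $\xi_0,\dots,\xi_m$. Therefore $P_{C_i}q-q$ is a linear combination of $v_0,\dots,v_{k+1}$ whose coefficients depend only on $i$ and on $\langle q,v_0\rangle,\dots,\langle q,v_k\rangle$.

**Step 4.** We choose the orthonormal system against a given method.

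We may assume that the method makes exactly $N$ evaluations. Take any unit vector $v_1\perp v_0$. When the $k$th query point $q_k$ is presented, choose a unit vector $v_{k+1}$ orthogonal to $v_0,\dots,v_k$ and to $q_1,\dots,q_k$. All later vectors will also be orthogonal to $q_k$. By Step 3 and (4.1), the correct answer is then determined by the vectors already chosen, and we return it.

After the output $\hat x$ is produced, complete the system with $v_{N+2},\dots,v_m$ orthogonal to all query points and to $\hat x$. On the resulting problem the method receives exactly these answers, so it returns $\hat x$. The number of these last vectors is $3N-1\ge m/2$. By (4.2),

$$\|\hat x-z\|\ge\frac h2\sqrt{\frac m2}=\frac\tau{2\sqrt2}\ge\frac{\omega(N)}{200}.\qquad\square$$

The next theorem shows that the gain cannot be obtained by retuning (1.1), even with arbitrarily large resolvent parameters.

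**Theorem 4.3.** *In the setting of this section, let $N\ge1$ satisfy $\omega(\sqrt N)\le1$. There is a pair $(A,T)\in\mathcal P(\varphi)$ such that, for all $r_n>0$ and all $\alpha_n,\delta_n\ge0$ with $\alpha_n+\delta_n\le1$, the scheme (1.1) satisfies*

$$\|x_{N+1}-z\|\ge\omega(\sqrt N)/64.$$

*Proof.* Put $\tau=\omega(\sqrt N)/32$ and $L=4\tau\sqrt N$. Let $v_0,v_1,v_2$ be orthonormal, with coordinates $\xi_j$ as above. Lemma 4.1 applies with $t=\sqrt N$ to

$$\Omega=\{x:|\xi_1|\le\tau^2/L,\ \xi_0\le\tau\xi_2\},\qquad\ell_1(x)=L\xi_1,\qquad\ell_2(x)=-L\xi_1.$$

Here $0\in\mathfrak F\subset\{\xi_0\le0\}$, so $z=0$. Define

$$\Gamma(x)=1-\xi_0-\frac{\xi_2}\tau,\qquad S_k=\Big\{x:|\xi_1|\le\frac{\tau^2}L,\ 0\le\Gamma(x)\le\frac k{8N}\Big\}.$$

The sets $S_k$ are convex and increase with $k$, and $v_0\in S_0$.

We claim that $P_{C_i}S_k\subset S_{k+1}$. By symmetry it suffices to take $i=1$. Let $x\in S_k$ and $x'=P_{C_1}x$, with coordinates $\xi_j'$. The set $C_1$ is polyhedral, so

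$$x-x'=\lambda_1(v_0-Lv_1)+\lambda_2(v_0-\tau v_2)+\lambda_3v_1$$

with $\lambda_1,\lambda_2\ge0$ and $\lambda_3\in\mathbb R$. Here $\lambda_1>0$ only if $\xi_0'=L\xi_1'$, and $\lambda_3>0$ only if $\xi_1'=\tau^2/L$. It follows that

$$\Gamma(x')=\Gamma(x)+\lambda_1\ge0.$$

Suppose that $\lambda_1>0$. If also $\lambda_3>0$, then $\xi_0'=\tau^2$ and $\xi_2'\ge\tau$, which gives the contradiction $\Gamma(x')<0$. So $\lambda_3\le0$, and

$$L\lambda_1\le L\lambda_1-\lambda_3=\xi_1'-\xi_1\le2\tau^2/L.$$

In every case $\lambda_1\le2\tau^2/L^2=1/(8N)$. This proves the claim.

By (4.1), $F_r$ and $T_r$ also map $S_k$ into $S_{k+1}$. In (1.1), $x_{n+1}$ is a convex combination of $v_0$, $x_n$ and $T_{r_n}F_{r_n}x_n$. Hence $x_{N+1}\in S_{2N}$, and its coordinates satisfy

$$\frac34\le\xi_0+\frac{\xi_2}\tau\le\frac{\sqrt2}\tau\|x_{N+1}\|.$$

Thus $\|x_{N+1}-z\|\ge\tau/2$. □

**Remark 4.4.** Theorem 3.2 with $\theta_n\equiv0$ contains the convergence assertion of Theorem 3.1 of Chamnarnpan and Kumam [4], without its bounded variation conditions. Theorems 3.1 and 4.3 show that the best worst-case order of their scheme on $\mathcal P(\varphi)$, with convex weights, is $\omega(\sqrt N)$. In the Hölder case this is the order (1.4) of Barros et al. [12]. The memory vector improves it to $\omega(N)$, and Theorem 4.2 shows that no deterministic method improves it further.

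The hard problems depend on $N$, and we do not claim that the dependence of (3.2) on $K$ is optimal. Resolvents are assumed exact, and each counts as one evaluation whatever its parameter. A large parameter may make a resolvent more expensive to compute, although this does not affect the projection method of Corollary 3.5.

## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull Am Math Soc. **73**, 957–961 (1967)
2. Moudafi, A: Viscosity approximation methods for fixed-points problems. J Math Anal Appl. **241**, 46–55 (2000)
3. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J Math Anal Appl. **318**, 43–52 (2006)
4. Chamnarnpan, T, Kumam, P: A new iterative method for a common solution of fixed points for pseudo-contractive mappings and variational inequalities. Fixed Point Theory Appl. **2012**, 67 (2012)
5. Zegeye, H: An iterative approximation method for a common fixed point of two pseudocontractive mappings. ISRN Math Anal. **2011**, Article ID 621901 (2011)
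6. Boikanyo, OA: A proximal point method involving two resolvent operators. Abstr Appl Anal. **2012**, Article ID 892980 (2012)
7. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534 (2017)
8. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
9. Lieder, F: On the convergence rate of the Halpern-iteration. Optim Lett. **15**, 405–418 (2021)
10. Leuştean, L, Pinto, P: Rates of asymptotic regularity for the alternating Halpern-Mann iteration. arXiv:2206.02226 (2022)
11. Boţ, RI, Chenchene, E, Hulett, DA: Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366 (2026)
12. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
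13. Chambolle, A, Pock, T: A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vis. **40**, 120–145 (2011)
14. Beck, A, Teboulle, M: A fast dual proximal gradient algorithm for convex minimization and applications. Oper Res Lett. **42**, 1–6 (2014)
15. Davis, D, Yin, W: A three-operator splitting scheme and its optimization applications. Set-Valued Var Anal. **25**, 829–858 (2017)
16. Chen, P, Shi, X, Jiang, R, Wang, J: Penalty-based methods for simple bilevel optimization under Hölderian error bounds. Adv Neural Inf Process Syst. **37** (2024)
17. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal. **16**, 964–979 (1979)
18. Boţ, RI, Csetnek, ER, Meier, D: Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. arXiv:1609.01627 (2016)
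19. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J Math Anal Appl. **48**, 114–126 (1974)
20. Hofmann, B, Kaltenbacher, B, Pöschl, C, Scherzer, O: A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. Inverse Probl. **23**, 987–1010 (2007)
21. Flemming, J: Existence of variational source conditions for nonlinear inverse problems in Banach spaces. J Inverse Ill-Posed Probl. **26**, 277–286 (2018)
22. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. Adv Neural Inf Process Syst. **29** (2016)
24. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans Am Math Soc. **149**, 75–88 (1970)
25. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
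26. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
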